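# A Volume Obstruction for the Mini-Block Empirical Fisher Method on Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

The mini-block Fisher (MBF) method of Bahamou, Goldfarb and Ren preconditions with blocks of the empirical Fisher matrix, but its linear convergence was proved with the true Fisher matrix in their place. We show that this substitution cannot be removed. We study the generic form of MBF with squared loss, assuming, as that proof does, that every mini-block Jacobian has full row rank on the batch.

On linear models, every undamped step with a positive learning rate preserves Lebesgue measure. Hence, for every predetermined positive schedule and almost every initialization, the loss does not converge to its minimum. For analytic networks, linear convergence of the undamped method to a zero-loss point satisfying the rank assumption also has probability zero, provided the schedule avoids finitely many values.

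For full-batch linear models we bound the cost of three remedies. With damping $\lambda$ and Cauchy initial residuals, predetermined positive schedules need $\Omega(\lambda^{-1/2})$ steps, and the exponent is sharp. Without damping, positive learning rates chosen with hindsight need $\Omega(\min\{n,\sqrt{n\log(1/\varepsilon)}\})$ steps to reach small relative accuracy $\varepsilon$ from $n$ i.i.d. residuals of bounded density. If negative rates are allowed and the initial residual magnitudes lie in a known positive interval, the undamped error decays doubly exponentially, and we find its exact minimax value.

## 1 Introduction

Gradient descent slows down on ill-conditioned problems, and natural gradient methods address this by preconditioning with the Fisher matrix. For overparameterized regression, they converge at a rate that does not depend on the condition number (Zhang et al., 2019). In wide networks, layer-wise and unit-wise block approximations retain this property as the damping tends to zero (Karakida and Osawa, 2020).

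Many implementations use the empirical Fisher matrix (EFM) instead, since it is built from gradients that are already available. Examples are SENG (Yang et al., 2020) and MBF (Bahamou et al., 2022), which assigns one block to each kernel or neuron. Both papers prove their linear rates with output Jacobians in the preconditioner, that is, with the true Fisher matrix. In particular, Theorem 1 of Bahamou et al. gives a rate independent of the condition number when the mini-block Gram matrices are positive definite and the Jacobian is stable. We ask whether that theorem extends to their Algorithm 1, which uses the EFM.

The EFM is known to be a questionable preconditioner. Martens (2020) considered a one-parameter example that includes the iteration $\theta\mapsto\theta-\alpha_k/\theta$, and noted that it fails to converge. Kunstner et al. (2019) showed that EFM steps scale inversely with the gradient. Wu et al. (2024) showed that, to first order, an undamped step reduces every per-sample loss by the same amount. The last two papers point to a need for carefully designed learning rates. These works are the closest to ours, and they do not give lower bounds on the number of iterations.

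**Our Contributions:** We assume squared loss and full row rank of each mini-block Jacobian on the batch.

- On every linear model, undamped MBF with positive learning rates preserves volume, for any sequence of mini-batches. No such schedule chosen independently of a continuously distributed initialization converges with positive probability (Theorem 1).
- Volume is nearly preserved close to the zero-loss set of a nonlinear network. For analytic networks, this rules out linear convergence of the undamped method from almost every initialization, for predetermined positive schedules that avoid a finite set (Theorem 2).
- On full-batch linear models, we prove lower bounds for damping, for arbitrary line searches, and for learning rates of either sign. Each comes with a construction showing in what sense it is sharp (Theorems 3–5).

The scalar map $x\mapsto x-\eta/x$ is classical. Boole (1857) showed that it preserves Lebesgue measure, Adler and Weiss (1973) that it is ergodic, and Letac (1977) that it preserves the Cauchy family. Its loss of memory belongs to the ergodic theory of inner functions (Aaronson, 1978; Pommerenke, 1981). We reprove the scalar facts we use. To our knowledge, their application to Fisher methods is new, as are the extensions to mini-batches, nonlinear networks and damping, where the coordinates are coupled.

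## 2 Notation and Definitions

***Notation.*** $\|\cdot\|$ is the Euclidean or spectral norm, $X^+$ is the pseudoinverse, and $\mathbf 1$ is the all-ones vector. Division by a vector is entrywise. We write vol for Lebesgue measure and $d_{TV}$ for total variation distance. For $\operatorname{Im}z>0$, the Cauchy law $\mathcal C_z$ has density $\pi^{-1}\operatorname{Im}\frac1{x-z}$. Thus $\mathcal C_{is}$ is centered and has scale $s$.

A network with parameters $W\in\mathbb R^p$ has outputs $u(W)\in\mathbb R^n$ on $n$ samples with labels $y$. The residual is $r=u(W)-y$, and the loss is $\mathcal L=\|r\|^2/(2n)$. The parameters are partitioned into $K$ mini-blocks $W_b$.

**The Jacobian** of $u$ is $J$. For a batch $M$ of $m$ samples, $J_M$ consists of the rows in $M$, and $J_{M,b}$ of the columns of $J_M$ in block $b$. The model is *linear* if $u(W)=JW$. This includes linearized networks, after shifting $y$.

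**The EFM mini-block** is $\frac1mX_b^\top X_b$, where $X_b=RJ_{M,b}$ and $R=\operatorname{diag}(r_M)$. The block gradient is $\frac1mX_b^\top\mathbf 1$. The true Fisher mini-block is $\frac1mJ_{M,b}^\top J_{M,b}$.

## 3 The Generic MBF Method and Boole's Transformation

At iteration $k$, generic MBF takes a batch $M=M_k$ from a fixed family of admissible batches and updates all blocks in parallel:

$$W_b\leftarrow W_b-\alpha_k\,(X_b^\top X_b+m\lambda_kI)^{-1}X_b^\top\mathbf 1. \tag{1}$$

The *undamped* method is the limit $\lambda_k\downarrow0$, whose step is $-\alpha_kX_b^+\mathbf 1$. We write $\eta_k=K\alpha_k$ throughout.

**Assumption 3.1.** For every admissible batch $M$ and every block $b$, the matrix $J_{M,b}$ has full row rank.

For $m=n$ this is the first assumption of Bahamou et al.: the Gram matrices $G_b=J_{M,b}J_{M,b}^\top$ are positive definite. In that case we put $\mu=\min_b\lambda_{\min}(G_b)$. Their second assumption, Jacobian stability, holds for every linear model. For $m<n$, Assumption 3.1 can hold as soon as each block has $m$ parameters.

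If Assumption 3.1 holds and $r_M$ has no zero entry, then $X_b^+=J_{M,b}^+R^{-1}$. Stack the matrices $J_{M,b}^+/K$ into $B_M\in\mathbb R^{p\times m}$. The undamped step is then

$$\Psi(W)=W-B_M(W)\,\frac{\eta}{r_M(W)},\qquad J_MB_M=I. \tag{2}$$

On a linear model, each sampled residual therefore follows Boole's transformation:

$$r_i\leftarrow\varphi_\eta(r_i):=r_i-\eta/r_i,\qquad i\in M. \tag{3}$$

A zero residual contributes a zero row to $X_b$, so (3) still holds for the nonzero residuals when others vanish.

With the true Fisher matrix, by comparison, one undamped full-batch step with $\eta=1$ solves a linear model exactly.

## 4 Failure of Convergence without Damping

**Theorem 1.** *Consider undamped MBF on a linear model satisfying Assumption 3.1. Suppose $W(0)$ has a density, and the batches and learning rates $\alpha_k>0$ are chosen independently of $W(0)$. Let $V=\operatorname{range}(J)$, and let $u^*$ be the projection of $y$ onto $V$.*

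*(a) Each step, acting on outputs, preserves Lebesgue measure on $V$. The loss converges to its minimum with probability zero. If $u(0)-u^*$ is a centered isotropic Gaussian on $V$, then for all $k$ and $t$,*

$$\Pr[\mathcal L(W(k))\le t]\le\Pr[\mathcal L(W(0))\le t].$$

*(b) If the learning rate is a fixed constant and the batches are i.i.d., then $\mathcal L(W(k))\to\infty$ in probability.*

*(c) Let $m=n$, and let $(\eta_k)$ be a fixed bounded sequence with $S_k=\sum_{j<k}\eta_j\to\infty$. Then $r(k)/\sqrt{2S_k}$ converges in total variation to $n$ independent standard Cauchy variables. If $\eta_k$ is constant and $n\ge3$, the loss tends to infinity almost surely.*

To first order, each step lowers every sampled loss by $\eta_k$. Part (c) shows that the loss actually *grows* in proportion to $S_k$, however small the learning rates are.

The block size in Theorem 1 cannot be lowered by one. Take $K=1$, $m=n\ge2$, $y=\mathbf 1$, and $J\in\mathbb R^{n\times(n-1)}$ with range $\mathbf 1^\perp$. At the minimizer $R^2=I$, so the undamped step is smooth there and has derivative $(1-\alpha)I$. It converges linearly from a neighborhood of the minimizer for $0<\alpha<2$.

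The next result needs no assumption that the network stays close to its linearization at initialization.

**Theorem 2.** *Let $u:\mathbb R^p\to\mathbb R^n$ be real analytic. There is a finite set $\mathcal E$, depending only on the network, data, blocks and admissible batches, with the following property. Fix any batch sequence and any learning rates $\alpha_k\in(0,\infty)\setminus\mathcal E$. The initial points for which undamped MBF satisfies both conditions below form a Lebesgue null set:*

1. *$W(k)$ converges to a point where Assumption 3.1 holds;*
2. *$\|r(k)\|=O(k^{-\gamma})$ for some $\gamma>1$.*

This covers tanh, sigmoid and softplus networks of any depth, and it excludes every linear rate. The difficulty is that a large jump in one residual perturbs the others on a scale that can exceed $\sqrt\eta$. The $2^m$ inverse branches of (2) therefore cannot be compared one by one with those of (3). Lemma 3 sums them in an adaptively chosen order. All proofs are in the Supplementary Materials.

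## 5 Remedies and Comparison on Complexity

In this section the model is linear, $m=n$, and Assumption 3.1 holds.

**Damping:** The Cauchy law is stable under small damping, uniformly in the learning rates.

**Theorem 3.** *Let the $r_i(0)$ be i.i.d. with law $\mathcal C_{is_0}$. Fix any $\alpha_k>0$ and $\lambda_k\ge0$, which may depend on $J$ and $s_0$. Put $s_{k+1}=s_k+\eta_k/s_k$. Then*

$$d_{TV}\big(\operatorname{law}r(T),\ \mathcal C_{is_T}^{\otimes n}\big)\le4n^{9/4}\sum_{k<T}\frac{\sqrt{\lambda_k/\mu}}{s_k}. \tag{4}$$

*In particular, with constant damping $\lambda>0$, reaching $\|r(T)\|_\infty\le s_0$ with probability at least $3/4$ requires*

$$T\ge\frac{s_0}{16n^{9/4}}\sqrt{\frac\mu\lambda}.$$

*Conversely, if every $G_b=\mu I$, some positive schedule reaches $\|r\|_\infty\le2^{-3^j}\sqrt{n\lambda/\mu}$ with probability at least $3/4$ within $\lceil15s_0\sqrt{n\mu/\lambda}\rceil+j$ steps.*

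The convergence proof of Bahamou et al. takes $\lambda$ near $4\mu/(9n)$. With that value and fixed $n$ and $K$, reaching a fixed accuracy costs $\Omega(s_0)$ steps with the EFM and $O(\log s_0)$ steps with the true Fisher matrix.

For positive damping of any size, an elementary linearization already excludes a rate that is uniform in the labels and independent of the condition number.

**Proposition 1.** *Fix $n\ge3$, $K$, $T$, $\kappa>1$, and any $\alpha_k\in\mathbb R$ and $\lambda_k>0$. There is a model satisfying Assumption 3.1, with $\mu=1/K$ and with $JJ^\top$ having extreme eigenvalues $1$ and $\kappa$, for which*

$$\sup_{r(0)\ne0}\frac{\|r(T)\|}{\|r(0)\|}\ge\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^T.$$

**Line search:** Theorem 1 does not cover learning rates that depend on the iterates. The next bound does, because it lets the whole schedule be chosen after seeing $r(0)$.

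**Theorem 4.** *Consider undamped MBF. Let the $r_i(0)$ be i.i.d. with density at most $1/\sigma$. There is an absolute constant $C$ such that, for $0<\varepsilon<1$ and $1\le T\le n/4$,*

$$\Pr\big[\exists\,\alpha_0,\dots,\alpha_{T-1}>0:\ \|r(T)\|\le\varepsilon\sigma\sqrt n\big]\le2^{T^2}\big(C\varepsilon^{1/4}\big)^n.$$

*Conversely, from any $r(0)$ with no zero entry, at most $n$ positive steps reach $r=0$.*

For $\varepsilon$ below an absolute constant, every positive line search or normalization rule therefore needs $\Omega(\min\{n,\sqrt{n\log(1/\varepsilon)}\})$ steps, except with probability exponentially small in $n$. This is tight for $\varepsilon\le2^{-n}$.

**Negative learning rates:** The positivity in Theorems 1 and 4 is essential. Ascent steps make the magnitudes $|r_i|$ nearly equal. The EFM is then nearly a multiple of the true Fisher matrix, and one descent step removes almost all of the residual.

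**Theorem 5.** *Consider undamped MBF. Given $0<a_0<A_0$, define*

$$a_{k+1}=2\sqrt{a_kA_k},\qquad A_{k+1}=a_k+A_k.$$

*Then, for $T\ge1$,*

$$\min_{\eta_0,\dots,\eta_{T-1}\ne0}\ \ \sup_{a_0\le|r_i(0)|\le A_0}\|r(T)\|_\infty=A_{T-1}-a_{T-1}.$$

*The minimum is attained by $\eta_k=-a_kA_k$ for $k<T-1$ and $\eta_{T-1}=a_{T-1}A_{T-1}$. If $A_0/a_0\le2^{2^\ell}$ and $T=\ell+j+1$, with integers $\ell,j\ge0$, it is at most $3A_0\cdot3^{-2^j}$.*

Up to a factor of two per step, this recursion is Gauss's arithmetic–geometric mean. The ascent phase is the scaled Newton iteration for the sign function (Byers and Xu, 2008), whose optimal scaling goes back to Zolotarev (see Nakatsukasa and Freund, 2016). Our observation is that MBF performs this iteration.

**Table 1:** Steps needed on full-batch linear models, under the hypotheses of the cited results.

| Fisher matrix | Damping | Learning rates | Steps |
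|---|---|---|---|
| True | $0$ | $1/K$ | $1$ |
| Empirical | $0$ | positive, predetermined | no convergence (Thm. 1) |
| Empirical | $\lambda$ | positive, predetermined | $\Omega(s_0\sqrt{\mu/\lambda})$ for fixed $n$ (Thm. 3) |
| Empirical | $0$ | positive, with hindsight | $\Omega(\min\{n,\sqrt{n\log(1/\varepsilon)}\})$, at most $n$ (Thm. 4) |
| Empirical | $0$ | either sign, predetermined | $O(\log\log(1/\varepsilon))$ for fixed $a_0,A_0$ (Thm. 5) |

## 6 Conclusion and Future Research

The rank condition that makes true-Fisher MBF fast makes its undamped empirical counterpart preserve volume on linear least squares. The convergence theorem for the former therefore does not extend to the latter. It remains to close the gap in Theorem 4 at moderate accuracy, and to decide whether the rate condition in Theorem 2 can be dropped.

# Supplementary Materials

## A Proof of Theorem 1 and Associated Lemmas

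Fix $\eta>0$ and put $h(w)=\sqrt{w^2+4\eta}$. The equation $\varphi_\eta(x)=w$ has one solution of each sign, $x_\pm=(w\pm h)/2$, and

$$\frac1{\varphi_\eta'(x_\pm)}=\frac{x_\pm^2}{x_\pm^2+\eta}=\frac12\Big(1\pm\frac wh\Big)=:q_\pm(w). \tag{5}$$

**Lemma 1** (Boole; Letac). *The map $\varphi_\eta$ preserves Lebesgue measure and sends $\mathcal C_z$ to $\mathcal C_{\varphi_\eta(z)}$.*

*Proof.* A density $f$ is sent to $q_+f(x_+)+q_-f(x_-)$, and $q_++q_-=1$. For the second claim, take imaginary parts in the partial fraction identity

$$\frac1{w-\varphi_\eta(z)}=\frac{q_+}{x_+-z}+\frac{q_-}{x_--z}.\qquad\square$$

**Lemma 2.** *Let $\eta_k>0$ be bounded, with $S_k\to\infty$. Let $x(0)\in\mathbb R^m$ have a density, and let $x(k+1)=\varphi_{\eta_k}(x(k))$ entrywise. Then the law of $x(k)/\sqrt{2S_k}$ tends to $\mathcal C_i^{\otimes m}$ in total variation.*

*Proof.* Put $s_0=1$, $t_k=\eta_k/s_k^2$ and $s_{k+1}=s_k(1+t_k)$, so that $\varphi_{\eta_k}(is_k)=is_{k+1}$. Since $s_{k+1}^2=s_k^2+\eta_k(2+t_k)$, we have $s_k\to\infty$. It follows that $t_k\to0$, $\sum t_k=\infty$ and $s_k^2\sim2S_k$.

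Let $\operatorname{Im}z_0>0$ and $z_{k+1}=\varphi_{\eta_k}(z_k)$. Put $\zeta_k=z_k/s_k$ and $\rho_k=|\zeta_k-i|/|\zeta_k+i|<1$. The identities

$$\varphi_\eta(z)\mp\varphi_\eta(is)=(z\mp is)\Big(1\pm\frac{\eta}{isz}\Big)$$

give

$$\rho_{k+1}^2=\rho_k^2\,\frac{|\zeta_k-it_k|^2}{|\zeta_k+it_k|^2}=\rho_k^2\Big(1-\frac{4t_k\operatorname{Im}\zeta_k}{|\zeta_k+it_k|^2}\Big).$$

So $\rho_k$ does not increase, and $\zeta_k$ stays in a compact subset of the upper half-plane. The last factor is thus at most $1-ct_k$ for some $c>0$, which forces $\zeta_k\to i$.

Lemma 1 and Scheffé's lemma now give the claim for products of Cauchy laws. Dominated convergence extends it to their mixtures. Every density is an $L^1$ limit of such mixtures, namely its convolutions with $\mathcal C_{i\epsilon}^{\otimes m}$ as $\epsilon\to0$. Since applying a map does not increase $d_{TV}$, the claim follows. $\square$

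**Proof of Theorem 1.** (a) By (2), every $u\in V$ has a unique representation

$$u=JB_M(y_M+x)+z,\qquad x\in\mathbb R^m,\quad z\in V,\quad z_M=0,$$

and $x=r_M$. In these affine coordinates the step is $(x,z)\mapsto(\varphi_\eta(x),z)$. It preserves volume by Lemma 1.

Condition on the batches and learning rates, and let $f$ be the density of $u(0)$ on $V$. For any ball $E\subset V$ centered at $u^*$ and any $k$,

$$\Pr[u(k)\in E]\le\sup\Big\{\int_{E'}f:\ \operatorname{vol}E'=\operatorname{vol}E\Big\}.$$

The right side tends to zero with the radius of $E$. By Fatou's lemma, $u(k)\to u^*$ has probability zero. For an isotropic Gaussian centered at $u^*$, the supremum is attained at $E'=E$. Both remaining claims follow from $\mathcal L-\min\mathcal L=\|u-u^*\|^2/(2n)$.

(b) Let $P_M$ be the operator that transports densities under the step with batch $M$. By (a) it is the adjoint of an isometry of $L^2(V)$, and hence a contraction.

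We claim that $\|P_M^jg\|_2\to0$ for every $g\in L^2(V)$. It suffices to check products $g_0(x)\chi(z)$ with $g_0$ a bounded probability density and $\chi\in L^2$, because these span a dense subspace. Then $P_M^jg=g_j(x)\chi(z)$, where $g_j\le\|g_0\|_\infty$ by Lemma 1. Let $c_j$ be the centered product Cauchy density of scale $\sqrt{2j\eta}$. Lemma 2 gives

$$\|g_j\|_2^2\le\|g_0\|_\infty\|g_j-c_j\|_1+\|c_j\|_\infty\to0,$$

which proves the claim.

Now put $P=\mathbb E_MP_M$. The density of $u(k)$ is $f_k=P^kf$. By $L^1$ approximation we may assume that $f$ is bounded. Fix $j$ and let $Q=P^j$. Since $Q$ is a contraction and $\|f_k\|_2$ is nonincreasing,

$$\|f_k-Q^*Qf_k\|_2^2\le\|f_k\|_2^2-\|f_{k+j}\|_2^2\to0.$$

Every weak limit point $g$ of $(f_k)$ therefore satisfies $\|P^jg\|_2=\|g\|_2$ for all $j$.

Choose a batch $M$ of positive probability. The vector $P^jg$ is a convex combination of vectors of norm at most $\|g\|_2$, in which $P_M^jg$ has positive weight. Hence $\|P_M^jg\|_2=\|g\|_2$ for all $j$, and so $g=0$. Thus $f_k\to0$ weakly, and every ball has probability tending to zero.

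(c) Here $V=\mathbb R^n$, and the limit law follows from (3) and Lemma 2. For constant $\eta$, start from $\mathcal C_i^{\otimes n}$. Since $s_k^2\ge2\eta k$, for every $t>0$ we have

$$\Pr[\|r(k)\|_\infty\le t]\le\big(t/\sqrt{2\eta k}\big)^n.$$

This is summable for $n\ge3$. By Borel–Cantelli, $\|r(k)\|\to\infty$ for Lebesgue-almost every $r(0)$. $\square$

## B Proof of Theorem 2 and Associated Lemmas

For $x\in(\mathbb R\setminus\{0\})^m$, write $v=\eta/x$ and $w=x-v$.

**Lemma 3.** *Let $\eta>0$ and $0\le\epsilon\le1/4$. Suppose any two points $x,\tilde x$ of a set $\mathcal X\subset(\mathbb R\setminus\{0\})^m$ satisfy $\|w-\tilde w\|_\infty\le\epsilon\|v-\tilde v\|_\infty$. Then*

$$\sum_{x\in\mathcal X}\prod_{i=1}^m\frac{x_i^2}{x_i^2+\eta}\le e^{8m\epsilon}.$$

*Proof.* We use three facts:

- $|v_i|\le|x_i|+|v_i|=h(w_i)$.
- If $x_i$ and $\tilde x_i$ have the same sign, then $|v_i-\tilde v_i|\le|w_i-\tilde w_i|$.
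- $h$ is 1-Lipschitz, and $|(\log q_\pm)'|=|\pm1/h-w/h^2|\le2/h$.

By the second fact and the hypothesis, two points of $\mathcal X$ with the same sign vector coincide. In particular, $\mathcal X$ is finite.

We prove the following by induction on $|I|$. If the points of $\mathcal Y\subset\mathcal X$ share their signs outside the index set $I$, then

$$\sum_{x\in\mathcal Y}\prod_{i\in I}q_{\operatorname{sign}x_i}(w_i)\le e^{8|I|\epsilon}.$$

For $I=\emptyset$ this says $|\mathcal Y|\le1$, which we have shown. Now let $I$ and $\mathcal Y$ be nonempty. Choose $x^*\in\mathcal Y$ and $j\in I$ that jointly maximize $h(w^*_j)$, and call the maximum $H$. For any $x\in\mathcal Y$, the first two facts give

$$\|w-w^*\|_\infty\le\epsilon\max\{2H,\ \|w-w^*\|_\infty\}.$$

Hence $\|w-w^*\|_\infty\le2\epsilon H$. It follows that $h\ge H/2$ between $w_j$ and $w_j^*$, and so $q_\pm(w_j)\le e^{8\epsilon}q_\pm(w^*_j)$.

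Split $\mathcal Y$ according to the sign of $x_j$, and apply the induction hypothesis to each part with $I\setminus\{j\}$. The sum is at most

$$e^{8\epsilon}\big(q_+(w_j^*)+q_-(w_j^*)\big)\,e^{8(|I|-1)\epsilon}=e^{8|I|\epsilon}.$$

Taking $I=\{1,\dots,m\}$ and using (5) proves the lemma. $\square$

Let $\Omega$ be the open set on which Assumption 3.1 holds.

**Lemma 4.** *For every closed ball $U\subset\Omega$ there are $\bar\delta,C>0$ such that the following holds for all admissible $M$, all $\eta>0$ and all $\delta\le\bar\delta$. Let $D$ be the set of $W\in U$ at which $r_M$ has no zero entry, $\|r_M\|\le\delta$ and $\|\eta/r_M\|\le\delta$. Then, for every Borel set $E$,*

$$\operatorname{vol}(D\cap\Psi^{-1}E)\le(1+C\delta)\operatorname{vol}E.$$

*Proof.* Drop the subscript $M$, and put $x=r_M$. All implied constants are uniform in $\eta$ and $\delta$.

*The determinant.* Let $B_i$ be the $i$th column of $B$. The Jacobian matrix of $\Psi$ is $\Psi'=Q+B\Lambda J$, where

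$$\Lambda=\eta R^{-2},\qquad Q=I-\sum_iv_iB_i'=I+O(\delta).$$

Since $JB=I$ and $\|(I+\Lambda)^{-1}\Lambda\|\le1$,

$$\det\Psi'=\det Q\,\det(I+\Lambda JQ^{-1}B)=(1+O(\delta))\prod_i\Big(1+\frac\eta{x_i^2}\Big). \tag{6}$$

*The fibers.* Suppose $W,\tilde W\in D$ have the same image. Then

$$W-\tilde W=B(W)(v-\tilde v)+\big(B(W)-B(\tilde W)\big)\tilde v.$$

The last term is $O(\delta\|W-\tilde W\|)$. For small $\delta$ this gives $\|W-\tilde W\|=O(\|v-\tilde v\|)$. In particular, distinct points of a fiber have distinct $x$. Taylor's theorem and $\|v-\tilde v\|\le2\delta$ now give

$$x-\tilde x=J(W)(W-\tilde W)+O(\|W-\tilde W\|^2)=v-\tilde v+O(\delta\|v-\tilde v\|).$$

So the residual vectors in each fiber satisfy the hypothesis of Lemma 3 with $\epsilon=O(\delta)$. By (6), the sum of $|\det\Psi'|^{-1}$ over any fiber in $D$ is at most $1+C\delta$. By the area formula, the integral of this sum over $E$ equals $\operatorname{vol}(D\cap\Psi^{-1}E)$. $\square$

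**Proof of Theorem 2.** We may assume $\Omega\ne\emptyset$. The Gram determinants and the residuals of admissible batches are then analytic functions that are not identically zero. They are therefore all nonzero on an open set $\Omega'$ whose complement is null.

Fix $\bar W\in\Omega'$. For each admissible batch, $\det\Psi'(\bar W)$ is a polynomial in $\alpha$ with constant term $1$. Let $\mathcal E$ be the set of positive roots of these finitely many polynomials.

For $\alpha\notin\mathcal E$, the function $\det\Psi'$ is a ratio of analytic functions on $\mathbb R^p$ and is not identically zero. So $\Psi$ is a local diffeomorphism almost everywhere, and preimages of null sets are null. In particular, almost every trajectory remains in $\Omega'$.

Consider such a trajectory that satisfies conditions 1 and 2. By (2),

$$v(k)=-J_{M_k}(W(k))\big(W(k+1)-W(k)\big)\to0.$$

Taylor's theorem gives $r_{M_k}(k+1)=r_{M_k}(k)-v(k)+O(\|v(k)\|^2)$. Hence $\|v(k)\|\le2(\|r(k)\|+\|r(k+1)\|)$ for large $k$.

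There are therefore a closed ball $U\subset\Omega$ with rational center and radius, a rational $\gamma'>1$, and an integer $k_0$, such that for all $k\ge k_0$,

$$W(k)\in U\cap\Omega',\qquad\|r(k)\|,\ \|v(k)\|\le\delta_k:=k^{-\gamma'}\le\bar\delta. \tag{7}$$

There are countably many triples $(U,\gamma',k_0)$, so it suffices to treat one. For $k\ge k_0$, let $Y_k$ be the set of points whose trajectories, started at time $k$, satisfy (7) from then on. Lemma 4 gives

$$\operatorname{vol}Y_k\le(1+C\delta_k)\operatorname{vol}Y_{k+1}.$$

Moreover $\operatorname{vol}Y_k\le\operatorname{vol}\{W\in U:\|r\|\le\delta_k\}\to0$, because $\{r=0\}$ is null. Since $\sum\delta_k<\infty$, we obtain $\operatorname{vol}Y_{k_0}=0$. Its preimage under the first $k_0$ steps is also null. $\square$

## C Proofs of Theorem 3 and Proposition 1

**Proof of Theorem 3.** Consider one step applied to $\nu=\mathcal C_{is}^{\otimes n}$, and put $c=n\lambda/\mu$. We write this step as Boole's transformation composed with a map close to the identity.

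*The damped step.* Multiply the increment in (1) by $J_{M,b}=R^{-1}X_b$, use $X_bX_b^\top=RG_bR$, and sum over $b$. This gives $r_i\leftarrow r_i-\eta\,\omega_i/r_i$, where

$$\omega=\frac1K\sum_b(I+N_b)^{-1}\mathbf 1,\qquad N_b=n\lambda R^{-1}G_b^{-1}R^{-1}\succeq0.$$

Put $\xi=\sqrt n\,c/\min_ir_i^2$. Then $\|N_b\|\le\xi/\sqrt n$, and so $\|\omega-\mathbf 1\|\le\xi$.

On each orthant, use the coordinates $t_i=\log|r_i|$. The derivative of $N_b$ in a direction $\tau$ is $-(\operatorname{diag}(\tau)N_b+N_b\operatorname{diag}(\tau))$. Hence $\|\partial\omega/\partial t\|\le2\xi$.

*The factorization.* Define $\zeta(r)_i=r_ie^{f_i}$ by $\varphi_\eta(\zeta_i)=r_i-\eta\omega_i/r_i$. The damped step is then $\varphi_\eta\circ\zeta$. With $q=r_i^2/(r_i^2+\eta)$, the defining equation reads

$$F:=q(e^{f_i}-1)-(1-q)(e^{-f_i}-\omega_i)=0.$$

Work on the set $\mathcal G=\{9n\xi<1\}$. The function $F$ increases in $f_i$, and its root lies between $0$ and $-\log\omega_i$. At that root,

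$$|f_i|\le2\xi,\qquad\partial_{f_i}F\ge\tfrac12,\qquad|\partial_{\omega_i}F|\le1,\qquad|\partial_qF|\le3\xi.$$

Since $dq/dt_i=2q(1-q)\le\frac12$, implicit differentiation gives

$$\|\partial f/\partial t\|\le2\big(\tfrac32\xi+2\xi\big)=7\xi<\tfrac79.$$

The part of $\mathcal G$ in each orthant is convex in the coordinates $t$, and $\zeta$ preserves orthants. So $\zeta$, which is the map $t\mapsto t+f$, is injective on $\mathcal G$. Its Jacobian determinant in these coordinates is at least $1-7n\xi$.

*The change in law.* In the coordinates $t$, the density of $\nu$ is $\prod_i(2\pi)^{-1}\operatorname{sech}(t_i-\log s)$. Its logarithm is 1-Lipschitz in the $\ell_1$ norm. Its value at $t+f$ is thus at least $1-2n\xi$ times its value at $t$. Changing variables on $\mathcal G$, we get for every Borel set $E$

$$\nu(E)\ge\int_{\zeta^{-1}E}(1-9n\xi)_+\,d\nu.$$

Put $\rho=3n^{3/4}\sqrt c$, so that $9n\xi=\rho^2/\min_ir_i^2$. Then

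$$d_{TV}(\zeta_*\nu,\nu)\le\mathbb E_\nu\min\{1,9n\xi\}\le\frac n{\pi s}\int_{\mathbb R}\min\Big\{1,\frac{\rho^2}{x^2}\Big\}dx=\frac{4n\rho}{\pi s}\le\frac{4n^{9/4}}s\sqrt{\frac\lambda\mu}.$$

By Lemma 1, $\varphi_\eta$ sends $\nu$ to $\mathcal C_{i(s+\eta/s)}^{\otimes n}$. Summing the one-step errors proves (4).

Under $\mathcal C_{is_T}^{\otimes n}$, the event $\|r\|_\infty\le s_0$ has probability at most $1/2$. Success with probability $3/4$ forces the right side of (4) to be at least $1/4$. Since $s_k\ge s_0$, the lower bound on $T$ follows.

*The upper bound.* Let every $G_b=\mu I$. Measure residuals in units of $\sqrt c$ and $\eta$ in units of $c$. Each coordinate then follows $x\mapsto x-\eta x/(x^2+1)$.

Suppose $|x|\le a$ with $a\ge1/2$, and take $\eta=a$. The image of $[0,a]$ lies in $[-a/2,\ a-a^2/(a^2+1)]$. The map is odd, so the new magnitude is at most $a-1/5$. Once $a\le1/2$, take $\eta=1$, which gives the map $x\mapsto x^3/(x^2+1)$.

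A union bound gives $\|r(0)\|_\infty\le3ns_0$ with probability at least $1-2/(3\pi)>3/4$. So we may start from $a=3ns_0/\sqrt c=3s_0\sqrt{n\mu/\lambda}$, which gives the stated count. $\square$

**Proof of Proposition 1.** For $\lambda_k>0$, the residual map is smooth and fixes $0$, where its derivative is $I-\alpha_kJJ^\top/(n\lambda_k)$. The $T$-step map thus has derivative $P(JJ^\top)$ at $0$. Here $P$ is a polynomial determined by the schedule, with $\deg P\le T$ and $P(0)=1$.

By Chebyshev's extremal theorem, $|P(g)|\ge((\sqrt\kappa-1)/(\sqrt\kappa+1))^T$ for some $g\in[1,\kappa]$. Put $G=\operatorname{diag}(1,\kappa,g,\dots,g)$, and let every block Jacobian be $(G/K)^{1/2}$. Letting $r(0)\to0$ along the third coordinate axis proves the claim. $\square$

## D Proof of Theorem 4

*The lower bound.* We use the double-sampling argument of Vapnik and Chervonenkis (1971). We also use the bound of Warren (1968), in the form given by Goldberg and Jerrum (1995): $N\ge T$ real polynomials of degree at most $d$ in $T$ variables realize at most $(8edN/T)^T$ sign patterns in $\{-,0,+\}^N$.

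By enlarging $C$, we may assume $\beta:=4\varepsilon\le1/3$. For a positive schedule $\boldsymbol\eta$, let $E_{\boldsymbol\eta}$ be the set of $x\in\mathbb R$ whose orbit under (3) either hits $0$ before time $T$ or lies in $[-2\varepsilon\sigma,2\varepsilon\sigma]$ at time $T$. Only finitely many $x$ hit $0$. By Lemma 1, $\Pr[r_i(0)\in E_{\boldsymbol\eta}]\le\beta$.

Define $P_0=x$, $Q_0=1$ and

$$P_{k+1}=P_k^2-\eta_kQ_k^2,\qquad Q_{k+1}=P_kQ_k.$$

The orbit of $x$ is $P_k/Q_k$ until it hits $0$. Hence $x\in E_{\boldsymbol\eta}$ exactly when

$$Q_T^2\,\big(P_T^2-4\varepsilon^2\sigma^2Q_T^2\big)\le0.$$

For fixed $x$, the left side is a polynomial in $\boldsymbol\eta$ of degree at most $2^{T+2}$.

If $\|r(T)\|\le\varepsilon\sigma\sqrt n$, then at least $\ell=\lceil n/2\rceil$ of the initial residuals lie in $E_{\boldsymbol\eta}$. The probability in the theorem is therefore at most $2^np_0$, where $p_0$ is the probability that some $E_{\boldsymbol\eta}$ contains the first $\ell$ residuals.

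Extend those $\ell$ residuals to $N=\lceil\ell/\beta\rceil$ i.i.d. points. Condition on the first $\ell$, and suppose they lie in some $E_{\boldsymbol\eta}$. The expected number of further points in this set is at most $\ell$. By Markov's inequality, with probability at least $1/2$ it contains at most $3\ell$ points in total.

On the other hand, condition on the unordered sample. A given subset of at most $3\ell$ points contains the first $\ell$ with probability at most $(3\ell/N)^\ell\le(3\beta)^\ell$. Warren's bound limits the number of subsets cut out by the sets $E_{\boldsymbol\eta}$, so

$$p_0\le2\Big(\frac{8e\,2^{T+2}N}{T}\Big)^T(3\beta)^\ell.$$

Finally, $N\le2\ell/\beta$, $(\ell/T)^T\le e^\ell$ and $\ell-T\ge n/4$. Hence $2^np_0\le C^n2^{T^2}\varepsilon^{n/4}$.

*The upper bound.* Let $a<A$ be consecutive distinct values among the $|r_i|$, and take $\eta=aA$. Both magnitudes become $A-a$. Equal magnitudes remain equal, and no residual vanishes because none has magnitude $\sqrt{aA}$. After at most $n-1$ such steps, all magnitudes equal some $a>0$. The step $\eta=a^2$ then gives $r=0$. $\square$

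## E Proof of Theorem 5

*Attainment.* The map $x\mapsto x+aA/x$ sends $[a,A]$ onto $[2\sqrt{aA},\,a+A]$. The map $x\mapsto x-aA/x$ sends it onto $[a-A,\,A-a]$. Both maps are odd, so the stated schedule has worst-case error $A_{T-1}-a_{T-1}$.

*The rate.* Describe an interval $[a,A]$ by its length $d=A-a$ and its ratio $\rho=A/a$. The recursion of the theorem becomes

$$d'=d\,\frac{\sqrt\rho-1}{\sqrt\rho+1},\qquad\rho'=\frac{1+\rho}{2\sqrt\rho}. \tag{8}$$

Put $\xi=(\rho-1)/(\rho+1)$. Then $\rho'\le\sqrt\rho$, $d'\le\xi d$ and $\xi'\le\xi^2$. After $\ell$ steps we have $\rho\le2$, so $\xi\le1/3$. After $j$ more steps, $d\le A_0\,3^{-(2^j-1)}$.

*Optimality.* Fix any nonzero learning rates, and take $r(0)=x\mathbf 1$ with $x\in[a_0,A_0]$. Follow the interval $[a,A]$ of attainable magnitudes.

Suppose a step before the last has $\eta\in[a^2,A^2]$. Then some $x$ is sent to $0$, so the composite rational map has a pole at $x$. The supremum is then infinite, and we may exclude this case.

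We claim that every other step produces a length and a ratio at least as large as those in (8).

- Let $\eta>0$ lie outside $[a^2,A^2]$. On $[a,A]$, the function $|\varphi_\eta|$ is monotone, $\varphi_\eta'\ge1$ and $|x\varphi_\eta'/\varphi_\eta|\ge1$. So neither the length nor the ratio decreases.
- Let $\eta=-t<0$. Put $\psi(x)=x+t/x$ and $g=\sqrt{aA}$. Both $\psi(A)-\psi(g)$ and $\psi(A)/\psi(g)$ decrease in $t$. Both $\psi(a)-\psi(g)$ and $\psi(a)/\psi(g)$ increase in $t$. At $t=aA$, each pair equals the pair in (8). Use the first pair for $t\le aA$ and the second for $t\ge aA$.

The right sides of (8) are nondecreasing in $d$ and in $\rho\ge1$. By induction, the interval before the last step has length at least $A_{T-1}-a_{T-1}$. In the last step, $\varphi_\eta(A)\ge A-a$ if $\eta\le aA$, and $-\varphi_\eta(a)\ge A-a$ if $\eta\ge aA$. $\square$

## F Limitations

The results concern single-output squared loss and the generic update (1). They require every block to be at least as large as the batch, which excludes $3\times3$ kernels at ordinary batch sizes. They do not cover the moving averages, momentum and rank-one gradient products of the practical MBF implementation, so they do not contradict its reported performance.

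We do not claim that the power of $n$ in Theorem 3 is optimal. Theorem 3 and Proposition 1 also leave open the complexity of schedules whose damping is large and tuned to the scale of the residuals.
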